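# Districting planar graphs under tree-based contiguity constraints in time $(nP)^{O(\sqrt{k})}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact contiguity constraints give up some districting plans in the hope of making the remaining ones easier to search. Jolly and Buchanan (2026) showed that districting stays NP-hard under the simplest such model, the tree-based constraints of Zoltners and Sinha. We show that, on planar graphs, these constraints nevertheless change the complexity of the problem. With $n$ vertices, $k$ districts, and total population less than $P$, we can optimize over the population-balanced tree-based plans, count them exactly, and sample them uniformly in time $(nP)^{O(\sqrt k)}$. The trees are arbitrary, the roots may be free, and the objective may include cut edges. If each vertex may use $\beta$ non-tree edges to reach its root, the time is $(nP)^{O((\beta+1)\sqrt k)}$. Further, given any list of $M$ paths, time $(nMP)^{O(\sqrt k)}$ suffices to find a contiguous plan that is at least as good as every plan whose contiguity these paths certify. The exponent $\sqrt k$ is optimal under the Exponential Time Hypothesis, and it is unconditionally optimal for linear descriptions of the convex hull. In contrast, every model between the distance-based constraints and exact contiguity is strongly NP-hard for two districts on a square grid.

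**Keywords:** contiguity; political district; planar graph; parameterized complexity; counting; extended formulation

## 1 Introduction

Districting models often replace contiguity with a stronger requirement that is easier to write down. The best-known examples are the tree-based constraints of Zoltners and Sinha [25], the distance-based constraints of Mehrotra et al. [19], and the DAG-based constraints of Shahmizad and Buchanan [22]. All three exclude some contiguous plans. What does the modeler get in return?

Jolly and Buchanan [13] recently compared the three models. They proved that finding a balanced tree-based plan is NP-hard, even on planar graphs, and concluded that these constraints do not help in the worst case. Their experiments are more favorable. When minimizing cut edges on Iowa's precinct graph, the only models solved to optimality were the tree-based ones and those that appear to coincide with them. Even the model without contiguity constraints timed out. Their reductions leave room for such a difference, since they use either exponentially large populations or $n/3$ districts. In this paper, we determine what happens when populations are moderate and districts are few.

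Let $G=(V,E)$ be a connected planar graph with $n$ vertices and nonnegative integer populations $p_v$. Write $p(D)=\sum_{v\in D}p_v$ and $P=p(V)+1$. A *plan* partitions $V$ into $k$ districts and designates one *root* in each. We write $\rho(v)$ for the root to which $v$ is assigned and $D_r$ for the district rooted at $r$. A plan is *contiguous* if every $G[D_r]$ is connected, and *balanced* if $L\le p(D_r)\le U$ for every root $r$.

Suppose that each potential root $r$ comes with a spanning tree $T_r$, usually a shortest path tree. If $x_{vr}$ indicates that $\rho(v)=r$, the tree-based constraints are

$$x_{vr}\le x_{\operatorname{pred}_r(v),\,r}\qquad \forall v\ne r, \tag{1}$$

where $\operatorname{pred}_r(v)$ is the parent of $v$ in $T_r$. We also study two broader families of plans.

- A plan is *$\beta$-tree-based* if every vertex $v$ is joined to $r=\rho(v)$ by a path of $G[D_r]$ with at most $\beta$ edges outside $T_r$. The budget applies to each path separately. The case $\beta=0$ is (1), and the case $\beta=n$ is exact contiguity.
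- Let $\mathcal R$ be any list of $M$ paths in $G$, called *routes*. A plan is *$\mathcal R$-certified* if, for every vertex $v$, some listed route runs from $v$ to $\rho(v)$ inside $D_{\rho(v)}$. Routes may cross each other arbitrarily.

**Our contributions.** On planar graphs, we optimize over the $\beta$-tree-based plans, count them, and sample them uniformly in time $(nP)^{O((\beta+1)\sqrt k)}$, with population balance enforced exactly (Theorem 1). For any route list, we find in time $(nMP)^{O(\sqrt k)}$ a contiguous plan that is at least as good as every certified plan (Theorem 2). We obtain an integral linear formulation of the balanced $\beta$-tree-based plans whose size matches the running time (Corollary 1).

We then prove that the dependence on $k$ is optimal, assuming the Exponential Time Hypothesis (ETH) for algorithms and assuming nothing for formulations (Theorem 3). Finally, we prove that two districts on a square grid are already hard for every model that admits all distance-based plans and only contiguous plans (Theorem 4). This covers the DAG-based models with back edges proposed in [13]. Table 1 summarizes the comparison.

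Table 1: Complexity of finding a balanced plan in a planar graph

| Contiguity | Complexity | Source |
|---|---|---|
| none | no $f(k)(nP)^{o(k/\log k)}$ algorithm under ETH | [12] |
| tree | time $(nP)^{O(\sqrt k)}$; no $f(k)(nP)^{o(\sqrt k)}$ algorithm under ETH | Theorems 1 and 3 |
| dist, dag | strongly NP-hard for $k=2$ | Theorem 4 |
| exact | strongly NP-hard for $k=2$ | [24] |

**Outline.** Section 2 reviews related work. Section 3 gives the algorithms, and Section 4 gives the lower bounds. We conclude in Section 5.

## 2 Background and Literature Review

### 2.1 Inexact Contiguity Constraints

Zoltners and Sinha [25] introduced constraints (1) for sales territories and suggested enriching the trees with near-shortest paths. The distance-based constraints [5, 19] let a vertex reach its root along any shortest path within its district. The DAG-based constraints [22] allow any path that respects an acyclic orientation of $G$.

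Jolly and Buchanan [13] showed that (1) defines an integral polytope for a single district without population bounds. Kassem et al. [15] showed that shortest-path constraints preserve an optimal solution of an edge-based $p$-median problem without balance requirements. Neither result gives an efficient algorithm for balanced partitions.

### 2.2 Algorithms for Planar Districting

With exact contiguity, it is NP-hard to split a planar graph into two districts of equal size [24]. Uniform sampling is hard even without balance [20]. Cohen-Addad et al. [4] optimize and sample in time exponential in the branchwidth, with a further factor $U^{O(k)}$. Cai et al. [3] sample connected partitions of bounded-degree planar graphs in time $2^{O(\sqrt n\log n)}$. These bounds are superpolynomial on grids, even for $k=2$.

If contiguity is dropped, the problem contains bin packing with $k$ bins. The first row of Table 1 is then the lower bound of Jansen et al. [12] for item sizes written in unary.

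The closest algorithmic result is due to Marx and Pilipczuk [18]. They select $k$ disjoint members of an explicit list $\mathcal D$ of connected sets in a planar graph in time $|\mathcal D|^{O(\sqrt k)}n^{O(1)}$. Eiben et al. [9] apply their method to Voronoi districts in the plane. In both settings, a solution is determined by $k$ choices from an explicit list. A tree-based district can take exponentially many shapes even after its root is fixed.

For two prescribed roots and no balance constraints, (1) describes the closed sets of a planar digraph. Related counting problems arise for planar minimum cuts [2].

### 2.3 Techniques

We borrow several ideas.

- Guessing a separator of the unknown solution comes from Marx and Pilipczuk [18].
- Cutting at sparse breadth-first layers is Baker's technique [1]. Marx and Miltzow [17] use canonical sparse layers to avoid double counting.
- Decomposing a planar graph into tripods by Sperner's lemma is due to Pilipczuk and Siebertz [21] and Dujmović et al. [8].
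- Our edge signatures are a version of the homology signatures used by Erickson and Nayyeri [10].

The tripod decomposition is normally built from one known spanning tree. Here it becomes a dynamic program over unknown routes, which need not form a tree.

## 3 Theoretical Analysis

### 3.1 Basics

The *cost* of a plan is

$$\sum_{v\in V}c_v(\rho(v))+\sum_{uv\in E}c_{uv}(\rho(u),\rho(v))+\sum_{\text{roots } r}g_r(p(D_r)), \tag{2}$$

where each function is given by a table with entries in $\mathbb Q\cup\{+\infty\}$. The first sum covers the moment of inertia, and the second covers cut edges. Infinite entries can impose population balance or prescribe the roots. All running times omit a factor polynomial in the input length.

**Theorem 1.** *Let $G$ be a connected planar graph with a spanning tree $T_r$ for each $r\in V$, and let $\beta\ge0$ be an integer. In time $(nP)^{O((\beta+1)\sqrt k)}$, one can count the $\beta$-tree-based plans of finite cost. If there are any, then within the same time one can find one of minimum cost and, given uniform random integers, draw one uniformly at random.*

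A plan includes its roots. So, Theorem 1 counts partitions when the roots are prescribed, and rooted partitions otherwise.

**Theorem 2.** *Let $G$ be a connected planar graph, and let $\mathcal R$ be a list of $M\ge1$ routes. In time $(nMP)^{O(\sqrt k)}$, one can either find a contiguous plan whose cost is at most that of every $\mathcal R$-certified plan, or conclude that no $\mathcal R$-certified plan has finite cost.*

For example, $\mathcal R$ may contain the first several shortest paths between each pair of vertices. It may also contain every path formed by joining a bounded number of paths from different trees $T_r$. The plan returned need not itself be certified, and this cannot be avoided unless P equals NP.

**Proposition 1.** *Finding a minimum-cost $\mathcal R$-certified plan is NP-hard, even for planar graphs with $k=2$ and no population bounds.*

*Proof.* We reduce from vertex cover in a graph with vertices $1,\dots,m$. Take a path $y_0,\dots,y_m=r_1$, a vertex $r_2$, and vertices $a_1,\dots,a_m$, where $a_i$ is adjacent to $y_{i-1}$, $y_i$, and $r_2$. For each edge $ij$ of the vertex cover instance, attach a leaf to $y_0$. Give this leaf two routes to $r_1$ along the path, one with a detour through $a_i$ and one with a detour through $a_j$.

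Also list the routes $y_i\dots y_m$, $a_iy_i\dots y_m$, and $a_ir_2$, and the trivial route at $r_2$. Certified plans then correspond to vertex covers $\{i:a_i\in D_{r_1}\}$, whose size is a cost of the form (2). □

To prove the theorems, we may assume $n\ge4$. Add edges to $G$ to obtain a plane triangulation $G^+$. The added edges have no cost and are never used by routes. Fix a vertex $o$, fix orderings of the vertices and edges of $G^+$, and let $h=\lceil\sqrt k\rceil$.

We encode plans by *labelings*, which give each vertex a label from a finite set. Every label names a root, so a labeling $f$ defines sets $D_r$. Its *weight* is

$$w(f)=\prod_{v\in V}\psi_v(f(v))\prod_{uv\in E(G^+)}\psi_{uv}(f(u),f(v))\prod_{r:\,D_r\neq\emptyset}\phi_r(p(D_r)), \tag{3}$$

where the factors lie in a commutative semiring. The cost (2) is a weight in the $(\min,+)$ semiring.

Section 3.2 shows how to sum weights once a part of the labeling, called a frame, is known. Section 3.3 shows that $O(h)$ routes suffice to describe a suitable frame. Sections 3.4 and 3.5 then prove Theorems 2 and 1 by enumerating frames.

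### 3.2 A Recursion over Tripods

A *frame* consists of the following.

- A chain $W_0\subseteq\dots\subseteq W_{q+1}=V$ of nonempty sets that are connected in $G^+$.
- Sets $F_i\subseteq W_i$ for $0\le i\le q$, with $F_0=W_0$, such that every edge of $G^+$ leaving $W_i$ has its inner end in $F_i$.
- Labels for the vertices of $F=F_0\cup\dots\cup F_q$.

The sets $Z_i=W_{i+1}\setminus W_i$ are the *zones*. Observe that an edge with no end in $F$ lies within one zone.

A *leg* is a walk in $G^+$ with a label written at each vertex visit. Fix a list $\mathcal L$ of legs that is closed under taking prefixes. From now on, all legs come from this list. A labeling $f$ that extends the frame is *supported* if, for each $i$ and each $v\in Z_i$, some leg agrees with $f$, starts at $v$, ends in $F_i$, and has all its other vertices in $Z_i$.

#### 3.2.1 States and moves

For each nonempty zone $Z_i$, take $G^+[W_{i+1}]$ and contract $W_i$ to a vertex $z$. Remove loops and parallel edges, and add edges to obtain a maximal plane graph $H_i$. Adjacency and connectivity in this subsection refer to $H_i$.

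A *state* is a pair $(K,\mathcal B)$. Here $\mathcal B$ consists of one, two, or three disjoint, connected, pairwise adjacent vertex sets, called *blocks*. The set $K$ is a component of $H_i-\bigcup\mathcal B$ that avoids $z$ and is adjacent to every block. Each block is either $\{z\}$ or a labeled set created by an earlier move. The *initial states* are $(K,\{\{z\}\})$ for the components $K$ of $H_i-z$.

We need the following facts about the boundary of $K$.

**Lemma 1.** *If a state has two blocks, some vertex of $K$ is adjacent to both. If it has three blocks $B_1,B_2,B_3$, exactly one face has a vertex in each of $K$, $B_1$, and $B_2$.*

*Proof.* The union of the blocks is connected, and every component of its complement is adjacent to it. Hence $H_i-K$ is connected. The edges leaving $K$ therefore form a minimal cut, which is a cycle of the dual graph. This cycle orders the cut edges and passes once through each face that has vertices both in and outside $K$.

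Two consecutive cut edges lead to different blocks exactly when their common face has one vertex in $K$ and one in each of those blocks. This proves the first claim.

With three blocks, any one block and the union of the other two are disjoint connected sets on the same side of the dual cycle. They cannot attach to it at four alternating places. So, the cut edges form three intervals, one per block, and the intervals of $B_1$ and $B_2$ meet exactly once. □

A *$K$-leg* is a leg whose last vertex lies in a block and whose other vertices lie in $K$. If the block is $\{z\}$, the last vertex must lie in $F_i$. A $K$-leg must also agree with the labels on $F$ and on the blocks. A *move* is one of the following choices.

1. If $|\mathcal B|\le2$, take the first vertex of $K$ that is adjacent to every block, and choose a $K$-leg from it.
2. If $|\mathcal B|=3$, choose a face that meets $K$, and a $K$-leg from each of its vertices in $K$. Every block must contain a vertex of the face or the end of a chosen leg.

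The chosen legs must not give two labels to the same vertex. Their vertices in $K$ form a labeled set $Y$, called a *tripod*. Moves that give the same labeled tripod are identified.

The tripod is connected and is adjacent to every block. Each component $K'$ of $H_i[K\setminus Y]$ is adjacent to at most three members of $\mathcal B\cup\{Y\}$, since $H_i$ has no $K_5$ minor. Together with these members, $K'$ forms a *child* state.

A *derivation* chooses a move at every initial state of every zone, and recursively at every child. Its tripods partition $V\setminus W_0$, so it produces a labeling that extends the frame.

**Lemma 2.** *Every supported labeling $f$ is produced by some derivation. The derivation is unique if $G^+$ has a spanning tree $S$ such that every leg that agrees with $f$ runs along $S$ toward $o$.*

*Proof.* Consider a state whose blocks agree with $f$. It suffices to show that some move agrees with $f$, and that only one does under the extra hypothesis. Each $v\in K$ has a $K$-leg that agrees with $f$, obtained by stopping a supporting leg when it first leaves $K$. Under the extra hypothesis, this $K$-leg is unique. This settles the case $|\mathcal B|\le2$.

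Suppose that the blocks are $B_1,B_2,B_3$. Choose one such $K$-leg for each $v\in K$. Give color $j$ to the vertices of $B_j$ and to the vertices of $K$ whose leg ends in $B_j$. Every three-colored face that meets $K$ yields a move that agrees with $f$.

Count the pairs consisting of a face that meets $K$ and a side of that face with colors 1 and 2. A side with an end in $K$ is counted twice. By Lemma 1, exactly one pair has a side with no end in $K$. So, the total is odd. A three-colored face contributes one pair, and any other face contributes zero or two. Hence an odd number of three-colored faces meet $K$, and a move exists.

Under the extra hypothesis, the leg from a vertex $v\in K$ contains the legs from its other vertices in $K$. Thus each color class is connected. If three faces were three-colored, placing a new vertex inside each would give a planar graph with a $K_{3,3}$ minor. So, exactly one three-colored face meets $K$, and the move is unique. □

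#### 3.2.2 Summing over derivations

Tracking all $k$ populations at once would cost a factor $P^k$. The next lemma tracks only $O(h)$ of them at a time.

**Lemma 3.** *Suppose that the frame and each leg name $O(h)$ roots. Suppose also that, in each labeling produced by a derivation, either all sets $D_r$ are connected in $G^+$ or some vertex or edge factor in (3) is zero. Then the sum of the weights over all derivations can be computed with $|\mathcal L|^{O(1)}(nP)^{O(h)}$ additions and multiplications.*

*Proof.* A tripod is determined by at most three legs. So, there are $(n|\mathcal L|)^{O(1)}$ states and moves. Call a root *open* at a state if it is named on $F$ or in a block. For each state, in order of increasing $|K|$, we compute a polynomial with one variable $y_r$ for each open root.

For a move with tripod $Y$, multiply together:

- the polynomials of its children;
- the vertex factor of each $v\in Y\setminus F$ and the monomial $y_r^{p_v}$, where $r$ is the root named at $v$;
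- the factor of each edge of $G^+$ with one end in $Y\setminus F$ and the other in $Y$, in $F$, or in a block.

Next, *close* each root $r$ that is named in $Y$ but is not open, by replacing $y_r^j$ with $\phi_r(j)$ in every term. The polynomial of the state is the sum of the results over all moves. At the end, multiply the polynomials of the initial states by the factors and monomials that lie within $F$, and close the roots named on $F$.

Each polynomial has $O(h)$ variables and degree less than $P$, which gives the operation count. Each derivation collects every vertex and edge factor exactly once. It remains to check the factors $\phi_r$ for a derivation in which all sets $D_r$ are connected.

If $D_r$ meets $F$, then $r$ is closed only at the end, with its full population. Otherwise, $D_r$ lies in one zone. Being connected, it lies inside the set $K$ of a single state until a tripod first meets it. The root $r$ is not open at that state, so it is closed there. If the set $K'$ of a descendant state meets $D_r$, then $D_r$ also has vertices outside $K'$. By connectivity, $D_r$ meets a block of that descendant, so $r$ is open there. Thus $r$ is closed exactly once, with exponent $p(D_r)$. □

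### 3.3 Small Frames

Fix a contiguous plan. For each vertex $v$, also fix a path $R_v$ in $G[D_{\rho(v)}]$ from $v$ to $\rho(v)$. We build a frame from $O(h)$ of these paths.

Call two districts adjacent if an edge of $G^+$ joins them. The *depth* of a district, and of each of its vertices, is its distance from the district containing $o$. If $D_r$ has depth $d>0$, its *exit edge* is the first edge of $G^+$ that joins it to a vertex of depth $d-1$. Let $u_r$ be the end of this edge in $D_r$. For the district of depth zero, let $u_r=o$.

For $s\in\{1,\dots,h\}$, let $k_s$ be the number of districts whose depth is positive and congruent to $s$ modulo $h$. Since $\sum_s k_s=k-1$, some $s$ has $k_s\le h$. Fix any such $s$, and set

$$t_0=0,\qquad t_i=s+(i-1)h\quad\text{for } i\ge1.$$

Let $X_i$ be the set of roots of depth $t_i$. Let $q\le h$ be the last index with $X_q\neq\emptyset$.

The vertices of depth $t_i$ separate $o$ from $X_{i+1}$, but describing all of them may take many routes. We select a few routes that achieve the same separation.

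For each vertex $v$, fix a face $\Delta_v$ of $G^+$ at $v$. Let $\pi_v$ be the set of edges crossed by a fixed dual path from $\Delta_o$ to $\Delta_v$. These choices do not depend on the plan. Below, edge sets are added modulo 2. For $i\ge1$ and an edge $uv$ of $G^+$ with both ends of depth $t_i$, let $\omega(uv)=R_u+uv+R_v$. Define its *signature* as

$$\operatorname{sig}(uv)=\Big(\mathbf 1_{\rho(u)}+\mathbf 1_{\rho(v)},\ \big(|\omega(uv)\cap\pi_r| \bmod 2\big)_{r\in X_{i+1}}\Big)\in\mathbb F_2^{X_i}\times\mathbb F_2^{X_{i+1}}. \tag{4}$$

Scan the edges with both ends of depth $t_i$ in order. Put an edge in $J_i$ if its signature is outside the span of the earlier signatures. Then $|J_i|\le|X_i|+|X_{i+1}|$. Set $J_0=\emptyset$.

Let $F_i$ consist of the vertices on the paths $R_v$, where $v$ is an end of an edge in $J_i$ or $v=u_r$ for some $r\in X_i$. In total, this uses at most $5h+1$ paths. For $1\le i\le q$, let $O_i$ be the component of $G^+-F_i$ containing $o$. Define

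$$W_0=F_0,\qquad W_i=O_i\cup F_i\quad(1\le i\le q),\qquad W_{q+1}=V. \tag{5}$$

**Lemma 4.** *For $0\le i\le q$, the set $W_i$ contains every vertex of depth less than $t_i$ and no vertex of depth at least $t_{i+1}$. The sets $W_i$ and $F_i$ satisfy the requirements of a frame.*

*Proof.* The depth claims are immediate for $i=0$, so let $i\ge1$. The vertices of depth less than $t_i$ form a connected set that contains $o$ and avoids $F_i$. Thus they lie in $O_i$. The second claim is vacuous for $i=q$, so suppose $i<q$.

Let $\mathcal F$ be the set of faces that have a vertex of depth greater than $t_i$. Let $C$ be the set of edges with exactly one side in $\mathcal F$. All degrees in $C$ are even. An end of an edge in $C$ has depth at most $t_i$ and has a neighbor of depth greater than $t_i$. So, its depth is exactly $t_i$.

For every $r\in X_{i+1}$, we have $\Delta_r\in\mathcal F$. Also, $\Delta_o\notin\mathcal F$, because its vertices have depth at most one. Hence $|C\cap\pi_r|$ is odd. Since all degrees in $C$ are even, $\sum_{e\in C}\omega(e)=C$. It follows that

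$$\sum_{e\in C}\operatorname{sig}(e)=(\mathbf 0,\mathbf 1).$$

Some subset $J'\subseteq J_i$ has the same sum of signatures. Then $C'=\sum_{e\in J'}\omega(e)$ has even degrees, has all its vertices in $F_i$, and meets $\pi_r$ an odd number of times for every $r\in X_{i+1}$.

As $C'$ has even degrees, the faces can be two-colored so that the color changes exactly across $C'$. All faces at a vertex outside $F_i$ have the same color. So, all faces that meet $O_i$ have the color of $\Delta_o$, while each $\Delta_r$ has the other color. Thus $O_i$ avoids $X_{i+1}$. Every vertex of depth at least $t_{i+1}$ is joined to $X_{i+1}$ by a path that avoids $F_i$, so it lies outside $W_i$.

The depth claims show that the sets $W_i$ are nested. By (5), an edge can leave $W_i$ only from $F_i$. Finally, $W_0$ is a path. For $1\le i\le q$, each vertex of $F_i$ is joined within $F_i$ to some $u_r$ with $r\in X_i$, whose exit edge leads into $O_i$. So, every $W_i$ is connected. □

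A *descent* is a walk to $o$ in $G^+$ with two properties. It leaves each district only by that district's exit edge. Once it meets $F$ within a district, it remains in $F$ for as long as it remains in that district.

**Lemma 5.** *Stop a descent from $v\in Z_i$ at its first vertex in $W_i$. The resulting walk ends in $F_i$, has all its other vertices in $Z_i$, and meets at most $2h$ districts.*

*Proof.* The walk enters $W_i$ at a vertex of $F_i$. If $i<q$, it could leave $W_{i+1}$ only from $F_{i+1}$. From there, it either stays in $F_{i+1}$ or moves to depth $t_{i+1}-1$. In both cases it stays in $W_{i+1}$. By Lemma 4, the walk starts at depth less than $t_{i+2}$. It ends at depth $t_i$, and $t_{i+2}-t_i\le2h$. □

### 3.4 Arbitrary Route Lists

*Proof of Theorem 2.* Let the label of a vertex be its root. Enumerate all ways to select at most $5h+1$ routes from $\mathcal R$ and distribute them among sets $F_0,\dots,F_q$ with $q\le h$. Label the vertices of each selected route by its last vertex. Keep the selection if these labels are consistent and (5) defines a frame. There are $(nM)^{O(h)}$ selections.

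A *passage for $r$* is a walk in $G$, labeled $r$ throughout, that consists of three parts:

1. a prefix of a listed route;
2. a suffix of a listed route that ends at $r$;
3. the reverse of a listed route that ends at $r$.

Let $\mathcal L$ contain the prefixes of all walks formed from at most $2h$ passages, with consecutive passages joined by an edge of $G^+$. Then $|\mathcal L|=(nM)^{O(h)}$.

First, we show that every derivation produces a contiguous plan, with some number of districts. We claim that each vertex labeled $r$ is joined to $r$ by a walk in $G$ whose vertices are all labeled $r$. This holds on $F$, and we proceed by induction over the moves. A vertex of a new tripod lies on a passage of a chosen leg. If the leg includes that passage's visit to $r$, the claim follows. Otherwise, the leg ends within that passage, at a vertex labeled $r$ in $F$ or in an earlier tripod. The claim then follows by induction.

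Second, we show that every certified plan is produced. Choose certifying routes $R_v$, and take the frame from Section 3.3, which is among those enumerated. From a vertex $v\in D_r$, follow $R_v$ until it reaches $r$ or meets $F$. In the latter case, continue to $r$ along one of the routes that define $F$. Then follow $R_{u_r}$ backward. Unless this ends at $o$, cross the exit edge and repeat. This walk is a descent made of passages. By Lemma 5, the plan is supported, and by Lemma 2 it has a derivation.

Now apply Lemma 3 to each frame, using polynomials in one variable $\xi$ over the $(\min,+)$ semiring. Use the costs (2), and give an extra factor $\xi$ to each vertex labeled by itself. The coefficient of $\xi^k$ is the least cost of a derived plan with $k$ districts. Take the minimum over all frames, and recover a plan by tracing the minimizing choices. □

### 3.5 Number of Solutions

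For Theorem 1, we must produce only $\beta$-tree-based plans, and each of them only once. To do so, we make every choice canonical and record it in the labels. Tests on single vertices and edges will then verify the choices.

#### 3.5.1 Canonical labels

Let $\mathcal R$ contain each path of $G$ that has at most $\beta$ edges outside $T_r$, where $r$ is its last vertex. We call these edges *jumps*. A route is determined by its ends and its sequence of oriented jumps. Hence $|\mathcal R|=n^{O(\beta+1)}$.

Consider a $\beta$-tree-based plan. For $v\in D_r$, let $j(v)$ be the least number of jumps on a path from $v$ to $r$ in $G[D_r]$. This number is constant on each component of $T_r[D_r]$. For each component that avoids $r$, its *link* is the first edge of $G[D_r]$ that joins it to a vertex whose value of $j$ is smaller by one.

The canonical route $R_v$ follows $T_r$ to the link of the current component, crosses it, and repeats. In the component containing $r$, it follows $T_r$ to $r$. The *canonical labeling* gives each $v\in D_r$ the label

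$$(R_v,\ \text{depth of } D_r,\ R_{u_r},\ \text{exit edge of } D_r),$$

where the last entry is blank at depth zero.

In general, a label is a tuple $(R,d,Q,e)$ with $R,Q\in\mathcal R$, with $0\le d<n$, and with $e$ an edge of $G^+$ or blank. It names the last vertex of $R$ as its root. There are $n^{O(\beta+1)}$ labels. For an arbitrary labeling, write $(R_v,d_v,Q_v,e_v)$ for the label at $v$, and let $j_v$ be the number of jumps on $R_v$. We impose the following tests.

- **(T1)** The route $R_v$ starts at $v$. If it has a second vertex $v'$, then $v'$ has label $(R_v-v,d_v,Q_v,e_v)$.
- **(T2)** If the ends of $uv\in E$ name the same root $r$, then $|j_u-j_v|\le1$. If moreover $uv\in T_r$, then $R_u$ and $R_v$ have the same sequence of oriented jumps. If $j_v=j_u-1$ for such an edge $uv\in E$, then $uv$ does not precede the first jump of $R_u$ in the edge ordering.
- **(T3)** The routes $Q_v$ and $R_v$ end at the same vertex. If $v$ lies on $Q_v$, then $R_v$ is a suffix of $Q_v$. If also a vertex $u$ comes just before $v$ on $Q_v$, then $R_u$ is the suffix of $Q_v$ that starts at $u$.
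- **(T4)** If $d_v=0$, then $Q_v$ starts at $o$ and $e_v$ is blank. If $d_v>0$, then $e_v$ is an edge at the first vertex of $Q_v$. When $v$ is that first vertex, the other end $u$ of $e_v$ has $d_u=d_v-1$.
- **(T5)** Each edge $uv$ of $G^+$ has $|d_u-d_v|\le1$. If $d_u=d_v-1$, then $uv$ does not precede $e_v$.

Each condition involves the label at one vertex or the labels at the ends of one edge. So, the tests can be included in (3) as factors equal to zero or one.

**Lemma 6.** *A labeling passes (T1)–(T5) if and only if it is the canonical labeling of a $\beta$-tree-based plan with some number of districts.*

*Proof.* Canonical labelings pass the tests by construction. Conversely, suppose that a labeling passes them. By (T1), every vertex on $R_v$ names the same root $r$ and has the same entries $d$, $Q$, and $e$. So, the sets $D_r$ form a $\beta$-tree-based plan, and these three entries are constant on each district.

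By (T2), the value $j_v$ is unchanged along edges of $T_r[D_r]$ and changes by at most one along other edges of $G[D_r]$. As $j_r=0$, this gives $j_v\le j(v)$. The route $R_v$ gives equality. The vertices of a component of $T_r[D_r]$ that avoids $r$ share their first jump. The last part of (T2) forces this jump to be the link. Thus the routes are canonical.

Applying (T3) backward from $r$ shows that $Q_r=R_u$ for a vertex $u\in D_r$. By (T4), a district with $d>0$ is adjacent to one with value $d-1$, and a district with $d=0$ contains $o$. Together with (T5), this shows that $d$ is the depth. Then (T4) and (T5) force $e$ to be the exit edge and $u$ to be $u_r$. □

#### 3.5.2 Counting each plan once

**Proposition 2.** *Under the assumptions of Theorem 1, consider weights (3) in any commutative semiring, with the labels taken to be roots. The total weight of the $\beta$-tree-based plans can be computed with $(nP)^{O((\beta+1)\sqrt k)}$ additions and multiplications. The sequence of operations does not depend on the values of the factors and can be constructed within the same bound.*

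*Proof.* Use the labels of Section 3.5.1, and multiply the given factors by the tests (T1)–(T5).

*Legs.* The label at a vertex $v$ specifies a next step:

- if $v$ is not on $Q_v$, move to the second vertex of $R_v$;
- if $v$ is on $Q_v$ but is not its first vertex, move to the previous vertex of $Q_v$;
- if $v$ is the first vertex of $Q_v$, cross $e_v$ (or stop, if $e_v$ is blank).

In the first two cases, (T1) and (T3) determine the next label. In the third case, we allow any next label. Let $\mathcal L$ contain all resulting labeled walks with at most $n$ vertices and at most $2h$ steps of the third kind. Then $|\mathcal L|=n^{O((\beta+1)h)}$.

In a canonical labeling, the routes of $D_r$ form a spanning tree of that district, and these steps follow it toward $u_r$. Together with the exit edges, these trees form a spanning tree $S$ of $G^+$. Every leg that agrees with the labeling runs along $S$ toward $o$.

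Moreover, the set $F$ of Section 3.3 contains $R_v$ and $Q_v$ whenever it contains $v$. Hence the paths of $S$ to $o$ are descents. By Lemmas 5 and 2, the labeling has exactly one derivation in that frame.

*Frames.* A *guess* consists of:

- a residue $s\in\{1,\dots,h\}$;
- nonempty sets $X_0,\dots,X_q$ with $|X_0|=1$ and $|X_1|+\dots+|X_q|\le h$, where $X_i=\emptyset$ for $i>q$;
- edge sets $J_1,\dots,J_q$ with $|J_i|\le|X_i|+|X_{i+1}|$;
- labels for the vertices in the sets $X_i$ and for the ends of the edges in the sets $J_i$.

There are $n^{O((\beta+1)h)}$ guesses. Form $F_i$ from the routes $Q_r$ with $r\in X_i$ and the routes $R_v$ at the ends of edges in $J_i$. Tests (T1) and (T3) determine the labels on $F$. Discard the guess if these labels are inconsistent or if (5) does not define a frame. Otherwise, add two more tests.

- **(T6)** For every $i\ge0$, a vertex $v$ has $d_v=t_i$ if and only if it names a root in $X_i$. Every vertex of $X_i$ names itself.
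- **(T7)** For $1\le i\le q$, the edges of $J_i$ have both ends at depth $t_i$. An edge with both ends at depth $t_i$ belongs to $J_i$ if and only if its signature is outside the span of the signatures of the earlier edges in $J_i$.

By (4), a signature depends only on the guess and the labels at the ends of the edge. The signatures in $J_i$ are known from the guess. So, these are again tests on single vertices and edges.

A canonical labeling that extends the guessed labels passes (T6) and (T7) exactly when the sets $X_i$ and $J_i$ are those of Section 3.3. For $J_i$, this follows by induction along the edge ordering. Thus, for fixed $s$, a canonical labeling is accepted by exactly one guess if $k_s\le h$, and by none otherwise.

By Lemma 6, every other derived labeling has a zero factor, so Lemma 3 applies. Summing its output over the guesses with residue $s$ counts each plan with $k_s\le h$ exactly once.

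*Residues.* Finally, adjoin variables $\xi_1,\dots,\xi_h$ to the semiring. Give a factor $\xi_j$ to each root whose depth is positive and congruent to $j$ modulo $h$. This multiplies the operation count by $n^{O(h)}$ and records $(k_1,\dots,k_h)$. From the sum for residue $s$, keep the terms in which $\sum_jk_j=k-1$ and $s$ is the least index with $k_s\le h$. Adding their coefficients over all $s$ counts each $k$-district plan exactly once. □

*Proof of Theorem 1.* Use Proposition 2 in the $(\min,+)$ semiring to optimize. To count, use the integers, replacing finite cost entries by one and infinite entries by zero. The intermediate integers count partial derivations of at most $n$ moves, so their bit lengths are within the stated bound.

To sample, trace the counting computation backward. At a product, follow both factors. At a sum, follow one term, chosen with probability proportional to its value. With indeterminates in place of the nonzero vertex factors, the computation has one monomial for each plan of finite cost. So, the vertex factors reached in this way describe a uniformly random plan. □

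Polynomial weights give finer counts. For example, giving a factor $y$ to each cut edge yields the exact number of balanced plans with each number of cut edges.

### 3.6 Integrality

The single-district tree-based polytope is integral when there are no population bounds [13]. With auxiliary variables, we can describe the convex hull of entire balanced plans. The proof is the conversion of a dynamic program into a linear program, as in Martin et al. [16].

**Corollary 1.** *For a connected planar graph, the convex hull of the assignment vectors $x$ of the balanced $\beta$-tree-based plans, with free or prescribed roots, has an extended formulation of size $(nP)^{O((\beta+1)\sqrt k)}$.*

*Proof.* Assume that there is such a plan. Proposition 2 gives a circuit of sums and products that computes $\sum_\rho\prod_v \zeta_{v,\rho(v)}$, where the sum is over these plans. Its inputs are the indeterminates $\zeta_{vr}$ and the constants zero and one. Delete the gates that compute zero.

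Put a nonnegative flow on each wire. The demand of the output gate is one, and the demand of any other gate is the total flow on its output wires. At a sum gate, the input flows must add up to the demand. At a product gate, each input flow must equal the demand. Let $x_{vr}$ be the demand of $\zeta_{vr}$.

Expanding the circuit along the choices that produce a given monomial yields a feasible flow, whose vector $x$ is the corresponding plan. Conversely, given a feasible flow, expand the circuit randomly, choosing at each sum an input wire with probability proportional to its flow. By induction from the output, the expected number of uses of each wire equals its flow. Thus $x$ is an average of plans. □

## 4 Lower Bounds

### 4.1 Tree-Based Constraints

We use the Grid Tiling problem. Its input is a set $S_{ij}\subseteq[N]^2$ for each cell of an $\ell\times\ell$ array. The task is to select one entry per cell so that entries in the same row agree in their first coordinate and entries in the same column agree in their second. Under ETH, this problem has no $f(\ell)N^{o(\ell)}$ algorithm for any computable $f$ [6, Theorem 14.28].

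We also use the theorem of Kaibel and Weltge [14] that every extended formulation of $\operatorname{conv}\{bb^T:b\in\{0,1\}^d\}$ has at least $1.5^d$ inequalities.

**Theorem 3.** *Consider planar graphs with prescribed roots and hop-based shortest path trees.*

1. *Under ETH, the existence of a balanced tree-based plan cannot be decided in time $f(k)(nP)^{o(\sqrt k)}$ for any computable $f$.*
2. *For every square $k\ge4$, there are arbitrarily large instances for which every extended formulation of the convex hull of the balanced tree-based plans has size $(nP)^{\Omega(\sqrt k)}$.*

*Proof.* Take a Grid Tiling instance with $N\ge2$, and encode its entries by integers in $\{0,\dots,b-1\}$, where $b=N^2$. Let $\Gamma$ be the grid graph whose bounded faces are the cells. Its $k=(\ell+1)^2$ vertices will be the roots. Give cell $(i,j)$ the multiplier $\mu=b^{2(i\bmod2)+(j\bmod2)}$. The cells around any vertex have distinct multipliers.

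Orient the edges of $\Gamma$ arbitrarily. For an edge $e$, let $A_e$ be the set of numbers $\mu_{\rm left}\,a-\mu_{\rm right}\,a'$, where $a$ and $a'$ are compatible entries of the cells on its two sides. The outer face contributes zero. Each number in $A_e$ determines its entries and has absolute value less than $\Lambda=b^4$. We may assume that every $A_e$ is nonempty.

For $e=(u,v)$, list $A_e$ as $\alpha_1<\dots<\alpha_m$. Replace $e$ by a path with $b^2$ internal vertices whose populations, starting from $u$, are

$$\alpha_2-\alpha_1,\ \dots,\ \alpha_m-\alpha_{m-1},\ 0,\ \dots,\ 0.$$

Add $\Lambda+\alpha_1$ to $p_u$ and $\Lambda-\alpha_m$ to $p_v$. Finally, add $(4-\deg u)\Lambda$ to each root $u$, and set $L=U=4\Lambda$.

A contiguous plan cuts each path at one place. Every such plan is tree-based, because the unique shortest path from a root to an internal vertex of an incident path runs along that path. The cut gives population $\Lambda+\alpha_e$ to $u$ and $\Lambda-\alpha_e$ to $v$, where $\alpha_e$ may be any element of $A_e$. So, the plan is balanced exactly when the numbers $\alpha_e$ form a circulation in $\Gamma$.

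Each cell at a vertex $u$ contributes $\pm\mu(a-\tilde a)$ to the net outflow at $u$. Here $a$ and $\tilde a$ are the entries assigned to the cell by its two sides at $u$. The multipliers are distinct powers of $b$, and $|a-\tilde a|<b$. Hence the outflow vanishes exactly when all these differences vanish. Thus a plan is balanced exactly when the four sides of every cell assign it the same entry, in which case the entries solve the Grid Tiling instance. Every solution arises in this way. As $nP=(\ell N)^{O(1)}$, the first claim follows.

For the second claim, take $N=2^d\ge\max\{\ell,2\}$. Let $S_{ii}=\{(a,a):a\in[N]\}$, and let $S_{ij}=[N]^2$ for $i\neq j$. A solution is then an arbitrary sequence $(a_1,\dots,a_\ell)$, which has $\ell d$ bits, and cell $(i,j)$ holds $(a_i,a_j)$.

The indicator that $\alpha_e$ takes a given value is an affine function of the assignment variables on the path for $e$. So, every function of one cell's entry is affine in $x$. This includes the product of any two of the $\ell d$ bits. The convex hull therefore projects onto the polytope of Kaibel and Weltge on $\ell d$ bits. It requires at least $1.5^{\ell d}=(nP)^{\Omega(\sqrt k)}$ inequalities. □

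### 4.2 Distance-Based and DAG-Based Constraints

The distance-based constraints allow exponentially many routes, so Theorem 2 gives no useful bound for them. Could some larger family of contiguous plans still be easy to search? The next theorem rules this out, unless P equals NP. Related hardness results concern rectilinear Steiner arborescences [23] and disjoint connected subgraphs in planar graphs [11, 24].

Under hop-based distances, a plan is distance-based if every non-root vertex has a neighbor in its district that is one step closer to its root. On a square grid, these are also the DAG-based plans [13].

**Theorem 4.** *Consider square grids with $k=2$, roots at opposite corners, hop-based distances, and populations bounded by a polynomial in $n$. It is NP-hard to distinguish instances that have a balanced distance-based plan from instances that have no balanced contiguous plan.*

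*Proof.* We reduce from planar monotone 3-SAT, which is NP-complete [7]. Each clause has at most three literals, all positive or all negative. The instance comes with a planar drawing in which the variables lie on a line, the positive clauses lie above it, and the negative clauses lie below it. Let there be $\nu$ variables and $m$ clauses. Set $\Lambda=2\nu+1$ and $B=m\Lambda+2\nu$.

*Wires.* We first build a network of wires that run from left to right. Some points on it are *terminals*, and some carry *tolls*. Start with one wire, the spine, at the terminal $r_1$. For each variable, in order, do the following.

1. Split the spine into an upper and a lower branch, and put a toll of 1 on each.
2. For each positive occurrence, in the order of the drawing, split a clause wire off the upper side of the upper branch. Put a toll of $\Lambda$ on it. Treat negative occurrences symmetrically on the lower branch.
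3. As soon as all wires of a clause have been created, merge them and end the merged wire at a terminal. These wires are consecutive at that moment, because the drawing is planar.
4. After all occurrences, put a second toll of 1 on each branch. Merge the branches into the spine, and put a terminal on it.

The spine ends at its last terminal.

*Embedding.* Say that the grid vertex $(x,y)$ has time $x+y$ and height $y-x$, and let $r_1=(0,0)$. At each time step, every wire changes height by one. Between operations, neighboring wires are kept at height difference four and climb in parallel for a few steps, which leaves room for tolls and terminals.

To split a wire, move its upper copy and all wires above it up for two steps, while the other wires move down. To merge two neighbors, or to close the gap left by an ended wire, reverse this motion. Take the grid $\{0,\dots,g\}^2$, where $g$ is one more than the last time used, and let $r_2=(g,g)$. This grid has polynomial size.

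Two wire vertices with the same time have height difference two only in the step just after a split or just before a merge. A grid edge between wire vertices that is not a wire edge would put its earlier end at height difference two from a wire predecessor of its later end. Neither a split nor a merge contains such an edge. So, the wires form an induced subgraph.

*Populations.* Give each toll vertex its toll as population. Give population $B+1$ to each vertex off the wires, except $r_2$, and zero to the other non-terminal wire vertices. Let $C$ be the total assigned so far. Give each of the $t$ terminals population $\Omega=B+C+1$. Finally, set

$$p_{r_2}=t\Omega+2B-C,\qquad L=U=t\Omega+B.$$

The total population is $2L$.

Suppose that the formula is satisfiable. Let $D_{r_1}$ contain the spine, the true branch of each variable, and one path from a true branch to each clause terminal. Its population is $t\Omega+B$, so the plan is balanced. Each of its vertices other than $r_1$ has an earlier neighbor in $D_{r_1}$.

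We must check that each $v\notin D_{r_1}$ other than $r_2$ has a later neighbor outside $D_{r_1}$. This is clear on the last row and column, which contain no wires. Any other $v$ has two later neighbors, at height difference two. If both lie in $D_{r_1}$, they either follow a split at $v$ or precede a merge. The first case would put $v$ in $D_{r_1}$. The second is impossible, because $D_{r_1}$ uses at most one wire entering each merge. So, the plan is distance-based.

Conversely, suppose that a balanced contiguous plan exists. By the choice of $\Omega$, the district $D_{r_1}$ contains every terminal, and its other vertices have total population $B$. Hence it lies within the wires. It contains at least one toll of each clause. Since $(m+1)\Lambda>B$, it contains exactly one. So, no path in $D_{r_1}$ can pass from one branch to another through the wires of a clause.

To connect the spine terminals, the district must therefore contain both tolls of some branch of each variable. This uses the rest of the budget $B$, so it contains no toll of the other branches. Declare the selected branches true. A path in $D_{r_1}$ from a clause terminal to $r_1$ enters the branch of one of that clause's literals and must continue through a toll of that branch. Thus every clause is satisfied. □

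## 5 Conclusion

On planar graphs, the choice of contiguity constraints changes the complexity of districting. Our main takeaways are as follows.

1. For a fixed number of districts and polynomially bounded populations, balanced tree-based plans can be optimized, counted, and sampled in polynomial time. The exponent grows as $\sqrt k$, and this is optimal under ETH.
2. Under ETH, the tree-based problem has a smaller exponent than the problem with no contiguity constraints at all.
3. The bound $(nP)^{O(\sqrt k)}$ still holds when each vertex may use a fixed number of non-tree edges. Within the same bound, we can match or beat every plan certified by a polynomial-size list of routes.
4. Allowing all shortest paths makes two districts strongly NP-hard. Adding back edges to the DAG-based model does not remove this hardness.

The constants in our exponents are large, and we have not implemented the algorithms. Future work could reduce these constants for small $k$ and measure the value of $\beta$ that enacted districts require. Our lower bounds concern the dependence on $k$ alone, and we do not know whether the product $(\beta+1)\sqrt k$ is necessary when both parameters grow.
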